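\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{OPT}_{\mathrm{frac}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}
\newcommand{\mono}{\textsc{Mono-Sub-MP}}
\newcommand{\lin}{\textsc{Linear-MP}}
\newcommand{\mat}{\textsc{Matrix-MP}}
\newcommand{\demand}{\textsc{Demand}}

\title{The Query Complexity of Monotone Submodular Multiway Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Monotone submodular multiway partition (\mono) asks to split $n$ elements into $k$ parts, one for each of $k$ terminals, so as to minimize the sum of a monotone submodular function over the parts. Bi, Chandrasekaran, and Joshi gave a $(2-1/k)$-approximation that makes $k$ evaluation queries, and a $4/3$-approximation that solves a convex relaxation with $nk$ variables. We ask how many queries each approximation factor requires. We show that the relaxation can be solved to within a factor $1+\eps$ with $n\cdot\mathrm{poly}(\log n,1/\eps)$ queries, whatever the number of terminals. This gives a $(4/3+\eps)$-approximation with a near-optimal number of queries. Next, we study rank functions of subspace arrangements, which include the rank functions of matrices and the coverage functions of hypergraphs. For this class, the integrality gap of the relaxation is a sharp threshold: every factor between the gap and $2$ takes $\widetilde\Theta(n)$ queries, and every factor below the gap takes $2^{\Theta(n)}$. Finally, we show that beating $8/7$ takes exponentially many queries even for partitioning the rows of a matrix. This improves the lower bound of $10/9$ for \mono.
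\end{abstract}

\section{Introduction}
We call $f:2^V\to\R_{\ge0}$ a \emph{polymatroid function} if it is monotone and submodular and $f(\emptyset)=0$. An instance of \mono{} consists of an evaluation oracle for such a function and a set $T=\{t_1,\dots,t_k\}\subseteq V$ of $k\ge2$ terminals. A partition $V_1,\dots,V_k$ of $V$ is \emph{feasible} if $t_i\in V_i$ for all $i$, and its cost is $\sum_if(V_i)$. We write $\opt$ for the minimum cost, $n:=|V|$, and $N:=V\setminus T$. An \emph{$\alpha$-approximation} is a randomized algorithm that returns a feasible partition of cost at most $\alpha\cdot\opt$ with probability at least $2/3$. The focus of this work is the number of queries that it must make.

\paragraph{Motivations and Connections.}
Bi, Chandrasekaran, and Joshi \cite{BCJ} studied \mono{} as a common generalization of partitioning problems for matrices, matroids, and hypergraphs. In their problem \mat, the elements are the rows of a matrix and $f$ is the rank. In their coverage problem, $f(A)$ counts the hyperedges that meet $A$. Both are special cases of the problem that we denote \lin. Here every element $v$ is a subspace $W_v$ of a finite-dimensional real vector space, and the oracle returns $f(A)=\dim\sum_{v\in A}W_v$.

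Two very different algorithms appear in \cite{BCJ}. The first reads the values $f(\{t_i\})$ and gives all of $N$ to the most expensive terminal. It is a $(2-1/k)$-approximation. The second is a $4/3$-approximation that rounds the relaxation of Chekuri and Ene \cite{CE}:
\begin{equation}\label{rel}
\lp:=\min\Big\{\cost(x):=\sum_{i=1}^k\hat f(x_i)\ :\ x_i\in\R_{\ge0}^V,\ \ \sum_{i=1}^kx_i=\one,\ \ x_i(t_i)=1\ \ \forall\, i\in[k]\Big\}. \tag{Rel}
\end{equation}
Here $\hat f(u):=\int_0^\infty f(\{v:u(v)>\theta\})\,d\theta$ is the Lov\'asz extension. This program has $nk$ variables, the usual computation of a single subgradient takes about $nk$ queries, and $k$ can be linear in $n$. The contrast raises the following question: how many queries does it take to achieve a given factor below $2$? In particular, does one need to compare every element with every terminal?

The question is specific to monotone functions. Without monotonicity, any finite factor must find a solution of cost zero when one exists. Already for two terminals, this is as hard as finding an exact minimizer of a submodular function whose minimum value is known. With monotonicity, $\opt$ is within a factor $2$ of $f(N)+\sum_if(\{t_i\})$, so a small additive error is affordable.

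\paragraph{Approximability.}
For general non-negative submodular functions, \eqref{rel} gives a $(2-2/k)$-approximation, and a better factor takes exponentially many queries \cite{CE,EVW}. For monotone functions, greedy splitting gives $2-2/k$ \cite{ZNI}, and beating $10/9$ takes exponentially many queries \cite{BCJ}. These lower bounds use Vondr\'ak's symmetry gap technique \cite{Von}. Huynh, Kim, Oum, Sharma, and Soko{\l}owski \cite{HKOSS} recently gave an exact algorithm that is fixed-parameter tractable in the cost and the number of terminals.

For two terminals, near-linear query bounds follow from additive approximation algorithms for submodular minimization \cite{CLSW,ALS}. We are not aware of any earlier algorithm that achieves a constant factor below $2$ with near-linearly many queries for unbounded $k$. We are also not aware of an earlier inapproximability bound for \mat. The hard instances of \cite{BCJ} do not give one, since their terminals are obtained by contracting large sets.

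\subsection{Results and Techniques}
Let $\gamma$ and $\glin$ be the integrality gaps of \eqref{rel} for \mono{} and \lin{} respectively, i.e., the suprema of $\opt/\lp$. We have $\glin\le\gamma\le4/3$ by \cite{BCJ}. Our first result solves the relaxation with a number of queries that can be far smaller than its number of variables.

\begin{theorem}\label{thm:solve}
There is a randomized algorithm that, given an instance of \mono{} and $\eps\in(0,1)$, makes $O(n\,\eps^{-14}\log^6(n/\eps))$ queries and $\mathrm{poly}(n,1/\eps)$ arithmetic operations, and with probability at least $9/10$ returns a feasible solution of \eqref{rel} of cost at most $(1+\eps)\lp$.
\end{theorem}

We use multiplicative weights \cite{AHK} to put prices on the elements. The difficulty is to find out what all $k$ terminals would buy at these prices without asking them one at a time. We merge the terminals into $O(1/\eps^2)$ groups, in $O(\log k)$ different ways, and ask each group instead. A group may want elements that none of its members wants: in a matroid of rank two, any two non-parallel terminals span everything. Our main observation is that, after all prices are lowered by a factor $1-\eps$, either the prices are visibly too high or a group's purchase is worth little more than $1/\eps$ times the value of its own terminals. Thus, a typical element is bought by few groups, and its candidate terminals can be decoded from their names.

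This decoding step is list recovery, as used in group testing \cite{INR}. Solving logarithmically many merged instances is also reminiscent of the isolating cuts technique of Li and Panigrahi \cite{LP}. We have not optimized the dependence on $\eps$.

\begin{theorem}\label{thm:approx}
For every constant $\eps>0$, \mono{} admits a polynomial-time $(4/3+\eps)$-approximation that makes $O(n\log^6n)$ queries. If computation is unrestricted, then the same number of queries suffices for the factor $\gamma+\eps$.
\end{theorem}

The query bound is optimal up to logarithmic factors: every constant factor below $2$ requires $\Omega(n)$ queries (Proposition \ref{prop:linear}). Next, we turn to \lin, where we determine the query complexity of every factor except one.

\begin{theorem}\label{thm:threshold}
Let $\alpha\ge1$ be a constant. The number of queries needed by an $\alpha$-approximation for \lin{} is
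\begin{enumerate}
\item zero if $\alpha\ge2$,
\item $\Omega(n)$ and $O(n\log^6n)$ if $\glin<\alpha<2$, and
\item $2^{\Theta(n)}$ if $\alpha<\glin$.
\end{enumerate}
Parts 2 and 3 also hold for every fixed $k$, with $2$ replaced by $2-1/k$ and $\glin$ replaced by the integrality gap for $k$ terminals.
\end{theorem}

Thus, no algorithm with subexponentially many queries beats the Chekuri--Ene relaxation on this class. Ene, Vondr\'ak, and Wu \cite{EVW} related symmetry gaps to the integrality gap of an LP with a local distribution for each constraint of a CSP. That LP can be stronger than \eqref{rel}, which treats the $k$ parts separately. We turn \emph{any} linear gap instance of \eqref{rel} into a hard instance, with no symmetry assumption, by tensoring it with $k$ flags in general position. The hiding of random labels among copies of an element follows \cite{Von}. Our reference function has the same form as the one in the matroid version of the symmetry gap due to Elmachtoub, Natura, and Neuwohner \cite{ENN}.

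The terminals in these hard instances have large dimension. Our last result shows that the problem remains hard when every element is a single vector.

\begin{theorem}\label{thm:matrix}
For every constant $\alpha<8/7$, every $\alpha$-approximation for \mat{} makes $2^{\Omega(n)}$ rank queries. Consequently, $\glin\ge8/7$.
\end{theorem}

The proof plants a set of low rank in a uniform matroid, as in \cite{SF}, and uses pairs of competing terminals to let a solution remove only one element from each of many pairs. Table \ref{table} summarizes the results. We do not determine the values of $\gamma$ and $\glin$. We also do not know whether they are equal, so for general polymatroid functions our results leave the factors in $[\glin,\gamma]$ undecided. All our lower bounds are in the oracle model.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem} & \textbf{$2^{\Omega(n)}$ queries below} & \textbf{$\widetilde O(n)$ queries above}\\ \hline
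\mono{} \cite{BCJ} & $10/9$ & $2-1/k$\\ \hline
\mono & $\glin\ge8/7$ (Thms \ref{thm:threshold}, \ref{thm:matrix}) & $\gamma\le4/3$ (Thm \ref{thm:approx})\\ \hline
\lin & $\glin$ (Thm \ref{thm:threshold}) & $\glin$ (Thm \ref{thm:threshold})\\ \hline
\mat & $8/7$ (Thm \ref{thm:matrix}) & $\glin\le4/3$ (Thm \ref{thm:threshold})\\ \hline
\end{tabular}
\caption{Approximation factors that require exponentially many queries, and factors for which near-linearly many queries suffice.}\label{table}
\end{table}

\section{Monotone Submodular Multiway Partition}
We begin by showing that the $(2-1/k)$-approximation of \cite{BCJ} is the best possible with $o(n)$ queries. We then prove Theorem \ref{thm:solve} in Section \ref{sec:solve} and Theorem \ref{thm:approx} in Section \ref{sec:round}.

\begin{proposition}\label{prop:linear}
Fix $k\ge2$ and $\alpha<2-1/k$. Every $\alpha$-approximation for \mat{} with $k$ terminals makes $\Omega(n)$ queries.
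\end{proposition}
\begin{proof}
Give $t_i$ the color $i$, and color the elements of $N$ independently and uniformly from $[k]$. An element of color $i$ is the $i$-th unit vector, so $f$ counts colors and $\opt=k$. Call a color $i$ \emph{correct} in a feasible partition if all its elements lie in $V_i$. The cost is at least $k$ plus the number of incorrect colors, so a partition of cost below $2k-1$ has two correct colors. One of them satisfies $|N\setminus V_i|\ge|N|/2$.

In a fixed partition, color $i$ is correct with probability $(1-1/k)^{|N\setminus V_i|}$. Hence, a fixed partition has cost below $2k-1$ with probability at most $ke^{-|N|/2k}$. Once its random bits are fixed, an algorithm with $K$ queries has at most $(k+1)^K$ possible outputs. Thus $2/3\le(k+1)^Kke^{-|N|/2k}$, which gives $K=\Omega(n)$.
\end{proof}

We will use the standard facts that the Lov\'asz extension of a polymatroid function is monotone, positively homogeneous, and convex on the non-negative orthant \cite{Lov83}. In particular, it is subadditive. For a vector $u$ and a set $A$, we write $u(A):=\sum_{v\in A}u(v)$, and $u|_A$ for the vector that agrees with $u$ on $A$ and is zero elsewhere.

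\subsection{Approximation Algorithm}\label{sec:solve}
\paragraph{Notation.}
Let $a_i:=f(\{t_i\})$ and $a:=\sum_ia_i$. If $a+f(N)=0$, then every solution has cost zero. Otherwise, we scale $f$ so that
\[a+f(N)=1.\]
For $S\subseteq[k]$, let $t_S:=\{t_i:i\in S\}$ and define the polymatroid function
\[h_S(A):=f(A\cup t_S)-f(t_S)\qquad\forall\, A\subseteq N.\]
We abbreviate $h_i:=h_{\{i\}}$ and $h_0:=h_\emptyset$. Submodularity gives $h_i\le h_0$.

An \emph{allocation} is a tuple $z=(z_0,z_1,\dots,z_k)$ of vectors in $\R^N_{\ge0}$. Its \emph{load}, \emph{cost}, and \emph{deficit} are
\[
\ell(z):=\sum_{i=0}^kz_i,\qquad c(z):=\sum_{i=0}^k\hat h_i(z_i),\qquad \nu(z):=\max\Big\{0,\ \max_{v\in N}\big(1-\ell(z)(v)\big)\Big\}.
\]
Let $z^*$ be the allocation obtained by restricting an optimum solution of \eqref{rel} to $N$ and setting $z^*_0:=0$. It is used only in the analysis.

\begin{lemma}\label{lem:cover}
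We have $\ell(z^*)=\one$ and $a+c(z^*)=\lp\ge1/2$. Moreover, every allocation $z$ can be converted, without queries, into a feasible solution $x$ of \eqref{rel} with $\cost(x)\le a+c(z)+\nu(z)$.
\end{lemma}
\begin{proof}
If $x$ is feasible, then $\hat f(x_i)=a_i+\hat h_i(x_i|_N)$. This gives the two equalities and $\lp\ge a$. By subadditivity, $\lp\ge\hat f(\one)\ge f(N)$. Hence $\lp\ge1/2$.

Given $z$, add $z_0+\nu(z)\one$ to $z_1$ and discard $z_0$. This increases $\hat h_1(z_1)$ by at most $\hat h_0(z_0)+\nu(z)f(N)$, and every load is now at least $1$. Dividing the entries of each element by its load gives a feasible solution and does not increase the cost.
\end{proof}

We need a subroutine that finds a nearly best purchase for one function. It is a special case of additive submodular minimization \cite{CLSW,ALS}. We include the short proof, which uses the sampling idea of \cite{CLSW}, to make the logarithmic factors explicit.

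\begin{lemma}\label{lem:demand}
Let $h$ be a polymatroid function on $L$, let $y\in\R^L_{\ge0}$, and let $\eta,\rho\in(0,1/2]$. There is a procedure $\demand(h,y,\eta)$ that makes $O(|L|\eta^{-2}\log(2|L|)\log(1/\rho))$ queries and returns a set $A\subseteq L$ with $y(A)\ge h(A)$. With probability at least $1-\rho$, it satisfies
\[y(A)-h(A)\ \ge\ \max_{B\subseteq L}\big(y(B)-h(B)\big)-\eta\, y(L).\]
\end{lemma}
\begin{proof}
We may assume that $y(L)=1$. Replacing $h$ by the polymatroid function $\min\{h,1\}$ changes neither the sets on which $y-h$ is positive nor its values there. We will return either such a set or $\emptyset$, so we may assume that $h(L)\le1$.

We minimize the convex function $\phi(u):=\hat h(u)-y\cdot u$ over $[0,1]^L$. The value $\phi(u)$ is the average of $h-y$ over the level sets of $u$. Sort $L$ as $v_1,v_2,\dots$ by decreasing $u$. Then $g-y$ is a subgradient at $u$, where $g(v_j):=h(\{v_1,\dots,v_j\})-h(\{v_1,\dots,v_{j-1}\})$. Draw $\theta\in[0,1)$ uniformly, and find by binary search the first $j$ with $h(\{v_1,\dots,v_j\})>\theta$. Let $\tilde g$ be the unit vector of $v_j$, or zero if there is no such $j$. Then $\E[\tilde g]=g$ and $\|\tilde g-y\|_2^2\le2$.

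The center of the cube is within distance $\sqrt{|L|}/2$ of all its points. Hence, $J$ steps of projected stochastic subgradient descent from the center give a point $\bar u$ with $\E[\phi(\bar u)]\le\min\phi+\sqrt{|L|/2J}$ (see \cite[Section 6.1]{Bub}). Take $J=\lceil2|L|/\eta^2\rceil$. By Markov's inequality, the best level set of $\bar u$ has error at most $\eta$ with probability at least $1/2$. We return the best among $\emptyset$ and the results of $\lceil\log_2(1/\rho)\rceil$ independent runs.
\end{proof}

Fix $\eps\in(0,1/2]$ and set
\[D:=\lceil2/\eps^2\rceil,\qquad q:=32D,\qquad \omega:=2q,\qquad m:=\lceil\log_2(20k)\rceil.\]
Choose maps $\pi_1,\dots,\pi_m:[k]\to[q]$ independently and uniformly at random. Each of them divides the terminals into $q$ groups. We say that the maps are \emph{good} if every set $I\subseteq[k]$ of size $2D$ satisfies
\[\big|\{(j,\pi_j(i)):j\in[m],\ i\in I\}\big|>Dm.\]

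\begin{lemma}\label{lem:code}
The maps are good with probability at least $19/20$.
\end{lemma}
\begin{proof}
Fix $I$ and reveal its $2Dm$ pairs one at a time. Given the past, each pair repeats an earlier one with probability at most $2D/q=1/16$. A violation needs at least $Dm$ repeats, so its probability is at most $2^{2Dm}16^{-Dm}=2^{-2Dm}$. The union bound over $I$ gives $(k2^{-m})^{2D}\le1/20$.
\end{proof}

For prices $y\in\R^N_{\ge0}$, the \emph{surplus} of an allocation $z$ is $s_y(z):=y\cdot\ell(z)-c(z)$. Algorithm \ref{alg:respond} finds an allocation of bounded load whose surplus is nearly that of $z^*$.

\begin{algorithm}[ht]
\caption{Response to prices $y\in\R_{\ge0}^N$ with $y(N)\le1$}\label{alg:respond}
\begin{algorithmic}[1]
\State $A_0\gets\demand(h_0,y,1/\omega)$
\If{$y(A_0)-f(A_0)\ge1/\omega$} \Return $z=(\omega\one_{A_0},0,\dots,0)$ \label{line:early}
\EndIf
\State $y'\gets(1-\eps)y$
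\For{$j\in[m]$ and $r\in[q]$}
\State $A_{j,r}\gets\demand\big(h_{\pi_j^{-1}(r)},\,y',\,\eps/(mq)\big)$ \label{line:test}
\EndFor
\State $H\gets\{v\in N: v\in A_{j,r}\text{ for more than $Dm$ pairs }(j,r)\}$
\For{$i\in[k]$}
\State $L_i\gets\big(\bigcap_{j\in[m]}A_{j,\pi_j(i)}\big)\setminus H$
\State $B_i\gets\demand\big(h_i,\,y',\,\eps/(2D)\big)$ on the ground set $L_i$ \label{line:last}
\EndFor
\State \Return $z=(0,\one_{B_1},\dots,\one_{B_k})$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:respond}
Suppose that the maps are good and all calls to \demand{} succeed. Then Algorithm \ref{alg:respond} returns an allocation $z$ with $\ell(z)\le\omega\one$ and $s_y(z)\ge s_y(z^*)-4\eps$. Moreover, if it passes line \ref{line:early}, then $\sum_i|L_i|\le2Dn$.
\end{lemma}
\begin{proof}
If the algorithm stops in line \ref{line:early}, then $s_y(z)\ge1\ge s_y(z^*)$ and we are done. Otherwise, the guarantee of \demand{} gives
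\begin{equation}\label{eq:cheap}
y(A)\le f(A)+2/\omega=f(A)+1/q\qquad\forall\, A\subseteq N.
\end{equation}
We show two claims. The first says that the lists $L_i$ overlap little and that little is discarded.

\begin{claim}\label{cl:sparse}
Every element lies in fewer than $2D$ of the lists $L_i$, and $y(H)\le\eps$.
\end{claim}
\begin{proof}
Since the maps are good, an element of $2D$ lists would lie in more than $Dm$ of the sets $A_{j,r}$. It would then belong to $H$, a contradiction.

Let $S=\pi_j^{-1}(r)$ and $A=A_{j,r}$. By monotonicity, subadditivity, and \eqref{eq:cheap},
\[(1-\eps)y(A)\ \ge\ h_S(A)\ \ge\ f(A)-\sum_{i\in S}a_i\ \ge\ y(A)-\frac1q-\sum_{i\in S}a_i.\]
Thus $\eps\,y(A_{j,r})\le1/q+\sum_{i\in S}a_i$. Summing over $r$ gives $\eps\sum_ry(A_{j,r})\le1+a\le2$. Summing over $j$ gives $Dm\cdot y(H)\le2m/\eps$, and hence $y(H)\le\eps$.
\end{proof}

Let $\sigma_i(u):=y'\cdot u-\hat h_i(u)$. The second claim says that the terminals of a group can be confined to the group's purchase at a small \emph{total} loss.

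\begin{claim}\label{cl:restrict}
Let $S\subseteq[k]$, and let $A$ maximize $y'-h_S$ up to an additive error $\eta$. Let $u_i\in\R^N_{\ge0}$, for $i\in S$, satisfy $\sum_{i\in S}u_i\le\one$. Then
\[\sum_{i\in S}\sigma_i(u_i|_A)\ \ge\ \sum_{i\in S}\sigma_i(u_i)-\eta.\]
\end{claim}
\begin{proof}
Consider the polymatroid function $g(B):=h_S(A\cup B)-h_S(A)$. Comparing $A$ with $A\cup B$ shows that
\begin{equation}\label{eq:outside}
y'(B)-g(B)\le\eta\qquad\forall\, B\subseteq N\setminus A.
\end{equation}
For $i\in S$ and $B\subseteq N$, we have $(B\cap A)\cup\{t_i\}\subseteq A\cup t_S$. So submodularity gives $h_i(B)-h_i(B\cap A)\ge g(B\setminus A)$. Let $w_i:=u_i|_{N\setminus A}$. Integrating this inequality over the level sets of $u_i$ gives $\hat h_i(u_i)-\hat h_i(u_i|_A)\ge\hat g(w_i)$. With $w:=\sum_{i\in S}w_i$, we obtain
\[
\sum_{i\in S}\big(\sigma_i(u_i)-\sigma_i(u_i|_A)\big)\ \le\ \sum_{i\in S}\big(y'\cdot w_i-\hat g(w_i)\big)\ \le\ y'\cdot w-\hat g(w)\ \le\ \eta.
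\]
The second inequality is by subadditivity. The last one follows by averaging \eqref{eq:outside} over the level sets of $w$, which is supported on $N\setminus A$ and has entries in $[0,1]$.
\end{proof}

Claim \ref{cl:sparse} gives the bounds on $\ell(z)$ and $\sum_i|L_i|$. To bound the surplus, start with $u_i:=z_i^*$ for $i\in[k]$ and follow the quantity $\sum_i\sigma_i(u_i)$.
\begin{enumerate}
\item Initially, it equals $s_y(z^*)-\eps\,y(N)\ge s_y(z^*)-\eps$.
\item For each pair $(j,r)$ in turn, replace $u_i$ by $u_i|_{A_{j,r}}$ for all $i\in\pi_j^{-1}(r)$. By Claim \ref{cl:restrict}, each of these $mq$ steps loses at most $\eps/(mq)$.
\item Set every $u_i$ to zero on $H$. By monotonicity, this loses at most $y(H)\le\eps$.
\item Now $u_i$ is supported on $L_i$, so $\sigma_i(u_i)$ is an average of values of $y'-h_i$ on subsets of $L_i$. Replacing $u_i$ by $\one_{B_i}$ thus loses at most $\eps\,y(L_i)/(2D)$. By Claim \ref{cl:sparse}, these losses sum to at most $\eps$.
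\end{enumerate}
Since $y\ge y'$, we conclude that $s_y(z)\ge\sum_i\sigma_i(\one_{B_i})\ge s_y(z^*)-4\eps$.
\end{proof}

We now combine the responses by multiplicative weights.

\begin{proof}[Proof of Theorem \ref{thm:solve}]
Let $\lambda:=\eps/\omega^2$ and $R:=\lceil\omega^2\eps^{-2}\ln n\rceil$. Start with $w^1(v):=1$ for all $v\in N$. In round $\tau=1,\dots,R$, let
\[\Phi_\tau:=1+w^\tau(N),\qquad y^\tau:=w^\tau/\Phi_\tau,\]
and let $z^\tau$ be the response of Algorithm \ref{alg:respond} to $y^\tau$. Set $b^\tau:=\one-\ell(z^\tau)$ and $w^{\tau+1}(v):=w^\tau(v)\exp(\lambda b^\tau(v))$. Finally, apply Lemma \ref{lem:cover} to $\bar z:=\frac1R\sum_\tau z^\tau$.

There are at most $R(1+mq+k)$ calls to \demand. We choose $\rho$, with $\log(1/\rho)=O(\log(n/\eps))$, so that all of them succeed with probability at least $19/20$. By Lemma \ref{lem:code}, the conclusion of Lemma \ref{lem:respond} then holds in all rounds with probability at least $9/10$. Assume that it does.

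The entries of $b^\tau$ are at most $\omega$ in absolute value, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence $\Phi_{\tau+1}\le\Phi_\tau(1+\lambda\,y^\tau\cdot b^\tau+\lambda^2\omega^2)$. Also, $\Phi_1\le n$ and $\Phi_{R+1}\ge\exp(\lambda R\,\nu(\bar z))$. Taking logarithms gives
\[\nu(\bar z)\ \le\ \frac1R\sum_\tau y^\tau\cdot b^\tau+\frac{\ln n}{\lambda R}+\lambda\omega^2\ \le\ \frac1R\sum_\tau y^\tau\cdot b^\tau+2\eps.\]
By Lemma \ref{lem:respond} and $\ell(z^*)=\one$,
\[c(z^\tau)+y^\tau\cdot b^\tau\ =\ y^\tau(N)-s_{y^\tau}(z^\tau)\ \le\ c(z^*)+4\eps.\]
Since $c$ is convex, we obtain $c(\bar z)+\nu(\bar z)\le c(z^*)+6\eps$. By Lemma \ref{lem:cover}, the output has cost at most $\lp+6\eps\le(1+12\eps)\lp$, and it suffices to rescale $\eps$.

It remains to count queries. We have $mq=O(\eps^{-2}\log n)$, so one call in line \ref{line:test} makes $O(n\eps^{-6}\log^4(n/\eps))$ queries. The $mq$ calls of a round make $O(n\eps^{-8}\log^5(n/\eps))$ queries. Since $\sum_i|L_i|\le2Dn$, the other calls of the round are within the same bound. There are $R=O(\eps^{-6}\log n)$ rounds, which gives the stated total. A run that is about to exceed this total stops and returns an arbitrary feasible solution. The number of arithmetic operations is polynomial in $n$ and $1/\eps$.
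\end{proof}

\subsection{Rounding}\label{sec:round}
Rounding needs almost no further queries. We first recall the rounding of \cite{BCJ}, and verify that its guarantee holds for every feasible $x$. Let $A(i,\theta):=\{v:x_i(v)\ge\theta\}$, and let $U(\theta)$ consist of the elements in none of these sets. Pick $\theta\in[1/4,1]$ uniformly, resolve overlaps arbitrarily, and add $U(\theta)$ to one part. The cost is at most $\sum_if(A(i,\theta))+f(U(\theta))$.

Lemma 2.1 of \cite{BCJ} states that $1-\max_ip_i\le\sum_i\min\{p_i,1/4\}$ for every probability vector $p$. Therefore, with maxima and minima taken entrywise,
\[
\int_0^1f(U(\theta))\,d\theta=\hat f\big(\one-\max_ix_i\big)\le\sum_i\hat f\big(\min\{x_i,1/4\}\big)=\sum_i\int_0^{1/4}f(A(i,\theta))\,d\theta.
\]
So the expected cost is at most $\frac43\cost(x)$.

The integrality gap itself can also be achieved without queries. This is the duality argument behind oblivious rounding \cite{CV,FFT}.

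\begin{lemma}\label{lem:oblivious}
Fix $V$ and $T$. Let $\mathcal F$ be a class of polymatroid functions on $V$ that is closed under addition, and suppose that $\opt\le\Gamma\cdot\lp$ for all $f\in\mathcal F$. For every feasible solution $x$ of \eqref{rel}, there is a distribution over feasible partitions whose expected cost is at most $\Gamma\cdot\cost(x)$ for all $f\in\mathcal F$ simultaneously.
\end{lemma}
\begin{proof}
To each $f\in\mathcal F$, associate the vector indexed by feasible partitions $(V_1,\dots,V_k)$ with entries $\sum_if(V_i)-\Gamma\sum_i\hat f(x_i)$. This vector is additive in $f$ and has a non-positive entry. By scaling and taking limits, so does every vector in the convex cone that these vectors generate. The cone is thus disjoint from the open positive orthant. A separating hyperplane gives a non-zero vector $\mu\ge0$ whose inner product with every vector of the cone is non-positive. Normalize $\mu$ to a distribution.
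\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Compute $x$ by Theorem \ref{thm:solve}. Round it as above, with expected cost at most $\Gamma\cdot\cost(x)$, where $\Gamma=4/3$ or $\Gamma=\gamma$. By Markov's inequality, one rounding has cost at most $(1+\eps)\Gamma\cdot\cost(x)$ with probability at least $\eps/(1+\eps)$. Return the best of $O(1/\eps)$ independent roundings, evaluating each with $k$ queries. With probability at least $2/3$, its cost is at most $(1+\eps)^2\Gamma\cdot\opt$. Rescale $\eps$.
\end{proof}

\section{Linear Multiway Partition}
In this section, we prove Theorems \ref{thm:threshold} and \ref{thm:matrix}.

\subsection{Approximation Algorithm}
Giving all of $N$ to $t_1$ takes no queries and costs at most $a+f(N)\le2\,\opt$. This proves part 1 of Theorem \ref{thm:threshold}. Rank functions of subspace arrangements are closed under addition, by taking direct sums. So Lemma \ref{lem:oblivious} applies with $\Gamma=\glin$, or with the gap for $k$ terminals, and the proof of Theorem \ref{thm:approx} gives the upper bound in part 2. The lower bound in part 2 is Proposition \ref{prop:linear}, where we choose $k$ with $\alpha<2-1/k$ if $k$ is not prescribed. Finally, $2^n$ queries reveal $f$ completely. It remains to prove the lower bound in part 3.

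\subsection{Inapproximability}
Both lower bounds compare a random \emph{planted} function $F$ with a fixed \emph{reference} function $G$ that has the same ground set and terminals. We use the following standard argument.

\begin{lemma}\label{lem:hide}
Suppose that $\alpha\cdot\opt(F)<\opt(G)$ always holds, and that $\Pr[F(Q)\ne G(Q)]\le\rho$ for every fixed set $Q$. Then every $\alpha$-approximation for the planted instances makes at least $2/(3\rho)-k$ queries.
\end{lemma}
\begin{proof}
Let the algorithm make at most $K$ queries. Fix its random bits so that it succeeds with probability at least $2/3$ over $F$, and run it on $G$ for at most $K$ queries. With probability at least $1-(K+k)\rho$, the functions agree on all queries and on the $k$ parts of the output, if there is one. In that case, the run on $F$ is identical and does not return a feasible partition of cost below $\opt(G)$. Hence $(K+k)\rho\ge2/3$.
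\end{proof}

We also need the theorem of Rado on generic representatives \cite{Rado,Lov77}. If $E_0,E_1,\dots,E_s$ are subspaces of a real vector space and the vectors $w_j\in E_j$, $j\in[s]$, are chosen generically, then
\begin{equation}\label{eq:rado}
\dim\big(E_0+\mathrm{span}(w_1,\dots,w_s)\big)=\min_{J\subseteq[s]}\Big\{\dim\Big(E_0+\sum_{j\in J}E_j\Big)+s-|J|\Big\}.
\end{equation}
Generic means outside a proper algebraic subset, so finitely many such identities can be required at once. In the constructions below, the ground set can be padded to any larger size with zero vectors.

\subsubsection{Lower Bound from Integrality Gap}
Fix an instance $f$ of \lin{} with $k$ terminals and $\opt(f)>\alpha\cdot\lp(f)$, given by subspaces $W_v$ of $X=\R^r$. Let $x$ be an optimum solution of \eqref{rel}, and let $p:=|N|$. Choose $\delta\in(0,1)$ such that
\begin{equation}\label{eq:gap}
\opt(f)>\alpha\,(\lp(f)+2\delta kr).
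\end{equation}
All of these are constants, while the integer $d\ge1/\delta$ will grow. The following lemma expresses the Lov\'asz extension as a dimension.

\begin{lemma}\label{lem:tensor}
For $v\in V$, let $U_v$ be a subspace of $\R^d$, and let $u(v):=\dim(U_v)/d$. Then $\dim\sum_vW_v\otimes U_v\ge d\hat f(u)$. Equality holds if the subspaces $U_v$ form a chain.
\end{lemma}
\begin{proof}
Let $Y:=\sum_vW_v\otimes U_v$, and let $E_j$ be the span of the first $j$ unit vectors of $\R^d$. Let $B_j:=\{v:U_v\cap E_j\ne U_v\cap E_{j-1}\}$. Every $v$ lies in exactly $\dim U_v$ of the sets $B_j$. Consider the map from $Y\cap(X\otimes E_j)$ to $X$ that extracts the coefficient of the $j$-th unit vector. Its kernel is $Y\cap(X\otimes E_{j-1})$, and its image contains $W_v$ for all $v\in B_j$. Hence
\[\dim Y\ \ge\ \sum_jf(B_j)\ \ge\ \hat f\Big(\sum_j\one_{B_j}\Big)\ =\ d\hat f(u).\]
For a chain, change the basis so that $U_v=E_{\dim U_v}$ for all $v$. Then $Y$ is a direct sum over $j\in[d]$ of copies of $\sum\{W_v:\dim U_v\ge j\}$, and its dimension is $d\hat f(u)$.
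\end{proof}

\paragraph{Construction.}
Choose $kd$ vectors $b_{i,j}\in\R^d$, for $i\in[k]$ and $j\in[d]$, such that any $d$ of them are linearly independent. For $v\in N$ and $i\in[k]$, let
\[d_{v,i}:=\min\big\{d,\ \lceil(x_i(v)+\delta)d\rceil\big\},\qquad U_{v,i}:=\mathrm{span}(b_{i,1},\dots,b_{i,d_{v,i}}).\]
For fixed $i$, these subspaces form a chain. For fixed $v$, they are in general position: $\dim\sum_{i\in Z}U_{v,i}=\min\{d,\sum_{i\in Z}d_{v,i}\}$ for all $Z\subseteq[k]$.

The new ground set consists of the $k$ terminals and $M:=krd$ copies of each $v\in N$, so its size is $\Theta(d)$. The terminal $t_i$ is the subspace $W_{t_i}\otimes\R^d$. Each copy of $v$ independently receives a hidden color, which is $i$ with probability $x_i(v)$.
\begin{itemize}
\item In the reference function $G$, every copy of $v$ is a generic vector of $W_v\otimes\R^d$.
\item In the planted function $F$, a copy of $v$ of color $i$ is a generic vector of $W_v\otimes U_{v,i}$.
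\end{itemize}

\begin{lemma}\label{lem:optima}
We have $\opt(G)\ge d\cdot\opt(f)$ and $\opt(F)\le d\,(\lp(f)+2\delta kr)$.
\end{lemma}
\begin{proof}
Consider a feasible partition for $G$. For each $v\in N$, some part has at least $rd$ copies of $v$, and these span $W_v\otimes\R^d$. Assigning $v$ to that part gives a feasible partition $V_1,\dots,V_k$ for $f$. The $i$-th part of the original partition has rank at least $d\,f(V_i)$.

For $F$, give the copies of color $i$ to $t_i$. This part lies in $W_{t_i}\otimes\R^d+\sum_{v\in N}W_v\otimes U_{v,i}$. We have $d_{v,i}/d\le x_i(v)+2\delta$. By the equality case of Lemma \ref{lem:tensor}, the rank of the part is at most $d\hat f(x_i+2\delta\one)\le d\,(\hat f(x_i)+2\delta r)$.
\end{proof}

Fix a subset $Q$ of the new ground set. Let $Q_T$ be its set of terminals, let $s_v$ be its number of copies of $v$, and let $s_{v,i}$ be the number of those that have color $i$. Set $\kappa:=\delta^2/(kp^2)$. We call $Q$ \emph{balanced} if $|s_{v,i}-x_i(v)s_v|\le\kappa d$ for all $v\in N$ and $i\in[k]$.

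\begin{lemma}\label{lem:agree}
If $Q$ is balanced, then $F(Q)=G(Q)$.
\end{lemma}
\begin{proof}
The minimum in \eqref{eq:rado} is attained by a set $J$ that does not separate equal subspaces. Hence
\begin{align}
G(Q)&=\min_{B\subseteq N}\Big\{d\,f(B\cup Q_T)+\sum_{v\in N\setminus B}s_v\Big\},\label{eq:G}\\
F(Q)&=\min_{(Z_v)_{v\in N}}\Big\{\dim\Big(\sum_{t\in Q_T}W_t\otimes\R^d+\sum_{v\in N}W_v\otimes\sum_{i\in Z_v}U_{v,i}\Big)+\sum_{v\in N}e_v\Big\},\label{eq:F}
\end{align}
where $Z_v\subseteq[k]$ and $e_v:=\sum_{i\notin Z_v}s_{v,i}$. Taking $Z_v\in\{\emptyset,[k]\}$ shows that $F(Q)\le G(Q)$.

For the converse, fix a minimizer of \eqref{eq:F}. Let $u(v):=\frac1d\dim\sum_{i\in Z_v}U_{v,i}$ for $v\in N$, and extend $u$ by $1$ on $Q_T$ and $0$ on $T\setminus Q_T$. By Lemma \ref{lem:tensor},
\begin{equation}\label{eq:Flower}
F(Q)\ge d\hat f(u)+\sum_{v\in N}e_v.
\end{equation}
Let $C:=\{v\in N:0<u(v)<1\}$. If $u(v)=0$, then $Z_v=\emptyset$ and $e_v=s_v$. If $v\in C$, then $Z_v\neq\emptyset$, and general position gives $u(v)=\sum_{i\in Z_v}d_{v,i}/d\ge\delta+\sum_{i\in Z_v}x_i(v)$. Since $Q$ is balanced, it follows that
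\begin{equation}\label{eq:margin}
e_v\ \ge\ (1-u(v))s_v+\delta s_v-k\kappa d\qquad\forall\, v\in C.
\end{equation}

\noindent\textbf{Case 1.} Suppose that $s_v\ge\delta d/p$ for some $v\in C$. Then $\sum_{v\in C}(\delta s_v-k\kappa d)\ge\delta^2d/p-pk\kappa d=0$. By \eqref{eq:Flower} and \eqref{eq:margin},
\[F(Q)\ \ge\ d\hat f(u)+\sum_{v\in N}(1-u(v))s_v.\]
The right side is the average of the expression in \eqref{eq:G} over the sets $B=\{v\in N:u(v)>\theta\}$, for $\theta\in[0,1)$. So it is at least $G(Q)$.

\noindent\textbf{Case 2.} Otherwise, $\sum_{v\in C}s_v\le\delta d$. Let $B_1:=\{v\in N:u(v)=1\}$ and $B_2:=B_1\cup C$. All positive entries of $u$ are at least $\delta$, so \eqref{eq:Flower} gives
\[F(Q)\ \ge\ d\,f(B_1\cup Q_T)+\delta d\,\big(f(B_2\cup Q_T)-f(B_1\cup Q_T)\big)+\sum_{v\in N\setminus B_2}s_v.\]
If the difference in parentheses is zero, then the right side is the expression in \eqref{eq:G} for $B_2$. If not, then the difference is at least $1$, because $f$ is integer-valued. The right side is then at least the expression in \eqref{eq:G} for $B_1$. In both cases, $F(Q)\ge G(Q)$.
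\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Only the lower bound in part 3 remains. If $\alpha$ is below the integrality gap, then an instance $f$ as above exists, and the construction preserves its number of terminals. By Hoeffding's inequality, a fixed set is unbalanced with probability at most $2pk\exp(-2\kappa^2d^2/M)=2^{-\Omega(d)}$. By Lemma \ref{lem:optima} and \eqref{eq:gap}, we have $\alpha\cdot\opt(F)<\opt(G)$. Lemmas \ref{lem:agree} and \ref{lem:hide} now give a lower bound of $2^{\Omega(d)}$ queries on ground sets of size $\Theta(d)$.
\end{proof}

\subsubsection{Matrix Multiway Partition}
For a matroid, giving all of $N$ to one terminal costs at most $f(V)+k-1\le\opt+k-1$. So a hard instance of large rank must have many terminals. Ours has $k=2d$ terminals and $n=5d$ vectors.

\paragraph{Construction.}
Let $\delta\in(0,1/2)$. Let $X$ be a space of dimension $d$, and let $X'\subseteq X$ have dimension $d':=\lceil(1/2+\delta)d\rceil$. Let $e_1,\dots,e_d$ be vectors that are linearly independent modulo $X$. For each $j\in[d]$, the $j$-th \emph{gadget} consists of three non-terminals and two terminals:
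\[e_j,\qquad p_{j,0},\ p_{j,1}\in X,\qquad t_{j,0}:=e_j+p_{j,0},\qquad t_{j,1}:=e_j+p_{j,1}.\]
In the reference function $G$, all the $p$-vectors are generic in $X$. In the planted function $F$, we draw independent uniform bits $b_1,\dots,b_d$. The vectors $p_{j,b_j}$ are generic in $X'$, and the other $p$-vectors are generic in $X$.

\begin{lemma}\label{lem:moptima}
We have $\opt(F)\le3d+d'$ and $\opt(G)\ge4d-1$.
\end{lemma}
\begin{proof}
For $F$, take the $d$ parts $\{t_{j,1-b_j},e_j,p_{j,1-b_j}\}$, each of rank two, and the $d$ singletons $\{t_{j,b_j}\}$. The remaining vectors lie in $X'$. Adding all of them to one part costs at most $d'$.

Consider a feasible partition for $G$. Let $N_t$ be the set of non-terminals in the part of terminal $t$, and let $n_t$ be the number of $p$-vectors in $N_t$. Call $t$ \emph{spanned} if it lies in the span of $N_t$. The cost equals
\[d+\sum_t\min\{n_t,d\}+|\{t:t\text{ is not spanned}\}|.\]
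If $t=t_{j,b}$ is spanned, then $e_j\in N_t$. So at least $d$ terminals are not spanned, and the cost is at least $4d$ if all $n_t\le d$.

Otherwise, one terminal has $n_t>d$ and contributes at least $d$ to the last two terms. Each of the other $2d-1$ terminals contributes at least $1$, because a terminal with $n_t=0$ is not spanned. The cost is then at least $4d-1$.
\end{proof}

\begin{lemma}\label{lem:magree}
For every fixed set $Q$, we have $\Pr[F(Q)\ne G(Q)]\le e^{-2\delta^2d}$.
\end{lemma}
\begin{proof}
Let $\beta$ be the number of gadgets in which $Q$ contains $e_j$ or a terminal. In each such gadget, use one of these vectors to eliminate $e_j$ from the others. What remains of the $j$-th gadget spans the same subspace of $X$ as one of the lists
\[(\,),\qquad(p_{j,0}),\qquad(p_{j,1}),\qquad(p_{j,0}-p_{j,1}),\qquad(p_{j,0},p_{j,1}).\]
The list depends only on $Q$. The rank of $Q$ is $\beta$ plus the rank of all the listed vectors.

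Let $\sigma$ be the number of listed vectors, and let $\sigma'$ be the number of those that are not of the form $p_{j,b_j}$. Under $F$, these $\sigma'$ vectors are generic in $X$ and the others are generic in $X'$. By \eqref{eq:rado},
\[G(Q)=\beta+\min\{\sigma,d\},\qquad F(Q)=\beta+\min\{\sigma,\,d,\,\sigma'+d'\}.\]
A list $(p_{j,0})$ or $(p_{j,1})$ contributes $1$ to $\sigma'$ with probability $1/2$, independently of the other gadgets. Every other list contributes at least half its length. By Hoeffding's inequality, $\sigma'\ge\sigma/2-\delta d$ with probability at least $1-e^{-2\delta^2d}$. In that case $\sigma'+d'\ge(\sigma+d)/2\ge\min\{\sigma,d\}$, and so $F(Q)=G(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Choose $\delta$ such that $\alpha<4/(7/2+\delta)$. For large $d$, Lemma \ref{lem:moptima} gives $\alpha\cdot\opt(F)<\opt(G)$. By Lemmas \ref{lem:magree} and \ref{lem:hide}, every $\alpha$-approximation makes $2^{\Omega(d)}=2^{\Omega(n)}$ queries. Since \mat{} is a special case of \lin, part 2 of Theorem \ref{thm:threshold} then forces $\glin\ge8/7$.
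\end{proof}

\end{document}
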